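# Complete Criteria for Generic Sign Identifiability in Stationary Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stationary Ornstein–Uhlenbeck processes with a known causal graph and an unknown diagonal diffusion matrix. Van Seeventer and Salehkaleybar proved that the covariance matrix determines the sign of an edge whenever deleting that edge creates a marginal independence. We determine how far this sufficient condition can be completed. For every directed graph with self-loops, the sign is determined at almost all parameters if and only if deleting the edge lowers the dimension of the model. This can be tested in randomised polynomial time. For acyclic graphs with one root we compute the dimension and obtain a necessary and sufficient graphical criterion, which depends only on the in-degrees. We also show that non-identifiable edges do not occur without 2-cycles. Finally, if the sign must be determined at every faithful covariance matrix, the decision problem is complete for the universal theory of the reals, even for acyclic graphs of depth two. Unless P = NP, an efficient complete criterion therefore has to allow an exceptional set.

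## 1 Introduction

Many dynamical systems can be observed only through snapshots at equilibrium. Stationary stochastic differential equations (SDEs) give such data a causal reading in which feedback is allowed (Fitch, 2019; Varando and Hansen, 2020). In the linear Gaussian case, the direct effects are the entries of the drift matrix, and all available information lies in the covariance matrix. When the noise levels are unknown, the time scale cannot be recovered, so a natural target is the sign of an effect.

Van Seeventer and Salehkaleybar (2026) divide edges into identifiable, partially identifiable and non-identifiable ones. Their graphical criterion (their Theorem 4.5) says that an edge is identifiable if its deletion leaves some pair of nodes newly without a common ancestor. It says nothing about other edges. In an acyclic graph with one root, for example, it applies only to an edge whose head has no other parent. Our contributions are the following.

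- **A complete criterion for general graphs.** The sign of an edge is determined at almost all parameters exactly when deleting the edge lowers the generic rank of an explicit linear map (Theorem 4.2). Cycles of every length are allowed.
- **A complete graphical criterion.** An acyclic graph with one root has a *core*, which is read off from its in-degrees. The sign of $i\to j$ is determined at almost all parameters exactly when $i$ is the only parent of $j$ or $j$ lies in the core. Every other edge is partially identifiable with positive measure (Theorem 4.6).
- **The exact trichotomy.** Without 2-cycles, no edge is non-identifiable (Theorem 4.3). Deciding which of the other two categories applies is complete for the universal theory of the reals (Theorem 4.4).

Throughout, all variables are observed and every node has a self-loop.

## 2 Preliminaries and Problem Setup

### 2.1 Background and Notation

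#### 2.1.1 Graphs

Let $G=(V,E)$ be a directed graph on $d$ nodes that contains all self-loops. Self-loops are ignored when we speak of parents, children, cycles and directed acyclic graphs (DAGs). We write $\operatorname{pa}(v)$ for the parents of $v$, and $\operatorname{An}(v)$ for its ancestors, including $v$. A set is *ancestral* if it contains the parents of its members. The subgraph induced by $U$ is $G[U]$.

A graph is *simple* if it has no 2-cycle. A *rooted DAG* is a DAG with exactly one parentless node. The target edge is always $e=(i\to j)$ with $i\ne j$.

#### 2.1.2 Stationary Linear SDEs

Let $\mathbb R^E$ be the space of matrices $A$ with $A_{vu}=0$ unless $u\to v\in E$, and write $A_e=A_{ji}$. Let $\Omega_G$ be the open set of pairs $(A,D)$ with $A\in\mathbb R^E$ Hurwitz stable and $D$ positive diagonal. The process $dX=AX\,dt+D^{1/2}d\mathcal W$, driven by a Wiener process $\mathcal W$, has a stationary covariance $\Sigma=\Sigma(A,D)$. It is the unique solution of

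$$A\Sigma+\Sigma A^\top=-D. \tag{1}$$

The map $(A,D)\mapsto\Sigma$ is rational, and its image is the model $\mathcal M_G$. A property is *generic* if it holds outside a proper algebraic subset of $\Omega_G$. We write $\mathbf e_v$ for unit vectors and use four known facts.

**(F1)** If positive definite $\Sigma$ and $D$ satisfy (1), then $A$ is Hurwitz stable. This is Lyapunov's theorem.

**(F2)** If $U$ is ancestral and $B\in\mathbb R^E$, then $(B\Sigma+\Sigma B^\top)_{UU}=B_{UU}\Sigma_{UU}+\Sigma_{UU}B_{UU}^\top$.

**(F3)** If $G$ is simple and $\Sigma$ is positive definite, then $B\mapsto B\Sigma+\Sigma B^\top$ is injective on $\mathbb R^E$ (Dettling et al., 2023). Indeed, a kernel element makes $N=\Sigma^{-1/2}B\Sigma^{1/2}$ skew-symmetric, so $-\|N\|_F^2=\operatorname{tr}B^2=\sum_vB_{vv}^2\ge0$.

**(F4)** If $\operatorname{An}(u)\cap\operatorname{An}(v)=\emptyset$, then $\Sigma_{uv}=0$ on $\mathcal M_G$. Otherwise $\Sigma_{uv}\ne0$ generically (Varando and Hansen, 2020; Boege et al., 2025). Both claims follow from $\Sigma=\int_0^\infty\exp(tA)D\exp(tA^\top)\,dt$, the second by taking positive off-diagonal weights.

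### 2.2 Definitions

The first definition is that of van Seeventer and Salehkaleybar (2026).

**Definition 2.1 (Edge-Sign Identifiability).** A positive definite $\Sigma$ is *faithful* if $\Sigma_{uv}=0$ holds exactly when $u$ and $v$ have no common ancestor. Let $\mathcal M^\pm_{G,e}$ be the set of faithful matrices $\Sigma(A,D)$ with $\operatorname{supp}A=E$ and $\pm A_e>0$. The edge $e$ is

- *identifiable* if $\mathcal M^+_{G,e}\cap\mathcal M^-_{G,e}=\emptyset$,
- *non-identifiable* if $\mathcal M^+_{G,e}=\mathcal M^-_{G,e}$,
- *partially identifiable* otherwise.

By (F4), generic parameters give a matrix in $\mathcal M^+_{G,e}\cup\mathcal M^-_{G,e}$, so this union is never empty.

**Definition 2.2 (Generic Edge-Sign Identifiability).** A parameter $(A,D)\in\Omega_G$ is *ambiguous* if $\Sigma(A,D)\in\mathcal M^+_{G,e}\cap\mathcal M^-_{G,e}$. The edge $e$ is *generically identifiable* if the ambiguous parameters form a Lebesgue null set. It is *partially identifiable with positive measure* if the ambiguous and the unambiguous parameters both have positive measure.

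**Definition 2.3 (Nullity and Corank).** Let $\Psi_{G,\Sigma}$ map $B\in\mathbb R^E$ to the $\binom d2$ off-diagonal entries of $B\Sigma+\Sigma B^\top$, and let $L_G(\Sigma)$ be its kernel. Let $k(G)$ and $c(G)$ be the least dimensions of its kernel and cokernel over $\Sigma\in\mathcal M_G$.

Both minima are attained generically. Since $A\in L_G(\Sigma(A,D))$, we have

$$k(G)\ge1,\qquad k(G)-c(G)=|E|-\tbinom d2. \tag{2}$$

**Definition 2.4 (Core).** The *excess* of a non-empty set $U\subseteq V$ is

$$\operatorname{ex}(U)=\binom{|U|-1}{2}-\sum_{u\in U}|\operatorname{pa}(u)|.$$

The *core* of a rooted DAG is the union of all sets of maximal excess.

### 2.3 Sign Identification Problem

Given $G$ and $e$, we ask two questions. Is $e$ generically identifiable? To which category of Definition 2.1 does it belong?

## 3 Related Work

The closest work is van Seeventer and Salehkaleybar (2026). Besides the graphical criterion, they prove the pointwise $\mathcal M^0$ criterion: a covariance matrix compatible with one sign is compatible with both exactly when it is also compatible with $A_e=0$. We reuse their idea of forming linear combinations of solutions of (1). They establish partial identifiability for the confounding triangle and the 3-cycle, and study proxy structures by sampling.

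Most other identifiability results take $D$ as known. Dettling et al. (2023) show that the drift is then globally identifiable exactly for simple graphs. Améndola et al. (2025) characterise model equivalence of DAGs, using dimension comparisons among other tools. Garcez Vicente and Salehkaleybar (2026) give sufficient conditions in the presence of 2-cycles or latent variables.

With unknown noise, identification up to scale has been obtained from further information. Salehkaleybar (2026) uses interventions, and Recke and Hansen (2026) use non-Gaussian cumulants. The latter also remove the unknown noise by keeping only off-diagonal equations, as in Definition 2.3. We use the observational covariance alone.

For linear structural equation models, Dörfler et al. (2024) prove that numerical identifiability is hard for the universal theory of the reals. Their input includes a covariance matrix, whereas ours is only a graph and an edge. Our encoding of arithmetic by points and lines follows the classical method of von Staudt, as used by Mnëv (1988).

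## 4 Edge-Sign Identifiability Results

Section 4.1 treats general graphs. Section 4.2 gives the graphical criterion for rooted DAGs, and Section 4.3 applies the results to specific structures.

### 4.1 Sign Identifiability in General Graphs

**Lemma 4.1.** $\dim\mathcal M_G=\binom{d+1}2-c(G)$.

*Proof.* Differentiating (1) gives $A\dot\Sigma+\dot\Sigma A^\top=-(\dot A\Sigma+\Sigma\dot A^\top+\dot D)$. The operator on the left is invertible, and $\dot D$ is an arbitrary diagonal matrix. So the Jacobian of the parametrisation has rank $d+\operatorname{rank}\Psi_{G,\Sigma}$. The dimension of the image is the maximum of this rank. ∎

**Theorem 4.2 (Rank Criterion).** *An edge $e$ is generically identifiable if and only if $c(G-e)>c(G)$. Otherwise the ambiguous parameters contain a non-empty open set. The condition can be decided in randomised polynomial time.*

*Proof.* Since $\mathcal M_{G-e}\subseteq\mathcal M_G$, we always have $c(G-e)\ge c(G)$.

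Suppose the inequality is strict. By Lemma 4.1, some polynomial vanishes on the semialgebraic set $\mathcal M_{G-e}$ but not on all of $\mathcal M_G$. If $\Sigma\in\mathcal M^+_{G,e}\cap\mathcal M^-_{G,e}$, a convex combination of the two solutions of (1) has $A_e=0$. Hence $\Sigma\in\mathcal M_{G-e}$ by (F1). The ambiguous parameters are therefore zeros of a non-zero rational function, and form a null set.

Now suppose $c(G-e)=c(G)$. Take a generic $(A^0,D^0)\in\Omega_{G-e}$, with covariance $\Sigma^0$. The columns of $\Psi_{G,\Sigma^0}$ other than column $e$ already attain the largest rank that occurs on $\mathcal M_G$. Choose a basis among them. For $(A,D)\in\Omega_G$ near $(A^0,D^0)$, these columns stay independent, so they span column $e$. This gives $B\in L_G(\Sigma(A,D))$ with $B_e=1$, depending continuously on $(A,D)$.

Fix a small $\eta>0$. For all $(A,D)$ close enough to $(A^0,D^0)$, the matrices $A\pm\eta B$ have support $E$, have opposite signs at $e$, and solve (1) with positive diagonal diffusions. By (F4), a non-empty open set of these parameters is ambiguous.

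To compute $c(G)$, draw the free entries of $(A,D)$ uniformly from $\{1,\dots,100d^4\}$, solve (1) exactly, and compute the rank of $\Psi_{G,\Sigma}$. Stability is not needed, because the vanishing of minors is a rational identity. By Cramer's rule, the entries of $\Sigma$ have numerators and a common denominator of degree at most $d^2$. The procedure therefore fails only on the zeros of a non-zero polynomial of degree at most $d^4$. This has probability at most $1/100$ (Schwartz, 1980). The same procedure gives $c(G-e)$. ∎

**Remark 4.1.** The criterion of van Seeventer and Salehkaleybar corresponds to the case in which the separating polynomial is a single entry $\Sigma_{uv}$. Faithfulness excludes the zeros of that particular polynomial, which is why their conclusion has no exceptional set.

We next turn to the categories of Definition 2.1.

**Theorem 4.3 (No Non-Identifiable Edges without 2-Cycles).** *Suppose $G[\operatorname{An}(j)]$ is simple. Then the unambiguous parameters contain a non-empty open set. In particular, $e$ is identifiable or partially identifiable.*

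*Proof sketch.* By (F3), $A_e$ is a linear function of $D$ for fixed $\Sigma$. We attach the ancestors of $j$ one at a time, each acting as a weak, fast source of noise for one of its children. This keeps every coefficient of the linear function positive. The full proof is in Appendix A.2.

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ of their complements contains coNP.

**Theorem 4.4 (Hardness of the Exact Problem).** *Deciding whether $e$ is identifiable in $G$ is $\forall\mathbb R$-complete. Hardness holds even when $G$ is a DAG with no directed path of three edges and $e$ is generically identifiable. For DAGs, deciding partial identifiability is $\exists\mathbb R$-complete.*

*Proof sketch.* We build a graph in which every edge other than $e$ runs from a source to a non-source. A second solution of (1) then forces prescribed pairs of rows of the covariance to be orthogonal with respect to a diagonal form. Such relations can express addition and multiplication. The full proof is in Appendix A.3.

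**Remark 4.2.** Unless P = NP, no condition that can be checked in polynomial time is necessary and sufficient for identifiability in the sense of Definition 2.1.

### 4.2 Sign Identifiability in Rooted DAGs

Number the nodes of a rooted DAG as $1,\dots,d$ in a topological order, and put $[t]=\{1,\dots,t\}$. Call a pair of distinct non-adjacent nodes a *gap*. Define

$$f(t):=\operatorname{ex}([t])=\#\{\text{gaps inside }[t]\}-t+1 .$$

**Theorem 4.5 (Dimension Formula).** *Every rooted DAG satisfies $c(G)=\max_tf(t)$.*

*Proof sketch.* The lower bound counts equations and unknowns in $[t]$. For the upper bound, we delete a node, reattach it with small weights, and follow the change in $k$. A counting argument shows that some node can always be handled in this way. The full proof is in Appendix A.4.

**Theorem 4.6 (Complete Graphical Criterion).** *Let $G$ be a rooted DAG. The edge $e=(i\to j)$ is generically identifiable if and only if $i$ is the only parent of $j$ or $j$ lies in the core. Every other edge is partially identifiable with positive measure. The criterion can be checked for all edges in linear time.*

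*Proof.* Let $U$ be a set with last node $t$, and suppose $U\neq[t]$. Let $x$ be the first node missing from $U$. Then $\operatorname{pa}(x)\subseteq U\setminus\{t\}$, so adding $x$ changes the excess by $|U|-1-|\operatorname{pa}(x)|\ge0$. Repeating this gives $\operatorname{ex}(U)\le f(t)$. Hence the core is $[t^*]$, where $t^*$ is the last maximiser of $f$. It is found in linear time.

If $i$ is the only parent of $j$, then $j$ and the root have no common ancestor in $G-e$. So $\mathcal M_{G-e}$ contains no matrix faithful to $G$, and $e$ is identifiable. This is the case covered by the earlier criterion.

Otherwise $G-e$ is a rooted DAG with the same order, and deleting $e$ adds one to $f(t)$ exactly for $t\ge j$. By Theorem 4.5, $c(G-e)>c(G)$ holds if and only if $j\le t^*$. Theorems 4.2 and 4.3 finish the proof. ∎

**Remark 4.3.** By (2) and Theorem 4.5, the subgraph induced by the core has $k=1$. So the drift on the core is generically determined up to one positive factor. The whole drift is generically determined up to such a factor exactly when the core is $V$.

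### 4.3 Classical and Novel Graph Structures

**Example 4.4 (Confounding with Proxies).** Let $h$ be a parent of $i,j,z_1,\dots,z_m$, and add $e=(i\to j)$. The core is $\{h\}$ for $m\le1$ and is $V$ for $m\ge2$. Thus two proxies are necessary and sufficient for generic identifiability. Nevertheless, $e$ is only partially identifiable for every $m$, as an explicit ambiguous parameter in Appendix A.3.4 shows. Random sampling alone therefore cannot establish identifiability.

**Example 4.5 (Dense Graphs).** Start from the complete DAG on $d\ge6$ nodes and delete one incoming edge at each of the nodes $4,\dots,d-1$. If three incoming edges are also deleted at $d$, the core is $V$ and every edge is generically identifiable. If only two are deleted there, the core is $\{1\}$ and only $1\to2$ is generically identifiable. The earlier criterion covers just $1\to2$ in both graphs.

**Example 4.6 (Directed Cycles).** Let $G$ be the cycle of length $d\ge3$, so that $G-e$ is a path. For $d\in\{3,4\}$, Theorem 4.5 gives $c(G-e)=0$, so every edge is partially identifiable with positive measure. For $d\ge5$, deleting a node leaves a path with $k=1$, and Lemma A.3(a) gives $k(G)=1$. Every edge is then generically identifiable.

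**Example 4.7 (Identifiability beyond Marginal Independence).** Let $p$ be a parent of $a_1,a_2,a_3,a_4,j$, let $q$ be a parent of $a_3,a_4,i,j$, and add $e=(i\to j)$. Deleting $e$ changes no marginal independence, yet $e$ is identifiable in the sense of Definition 2.1. See Appendix A.3.4.

## 5 Conclusion

We characterised generic sign identifiability by a rank condition for general directed graphs, and by in-degrees for rooted DAGs. For the exact notion, one of the three categories is empty in simple graphs, and separating the other two is $\forall\mathbb R$-complete. We have not found a purely combinatorial form of the rank criterion for graphs with several roots or with cycles. That question, and the case of latent variables, remain open.

## A Proofs

### A.1 Attaching a Weakly Coupled Node

The following computation is used for Theorems 4.3 and 4.5. Consider a simple graph on $U\cup\{a\}$, and let $H$ be its restriction to $U$. Split $U$ into the parents $P$, the children $J$ and the non-neighbours $Q$ of $a$. Fix $(A,D)\in\Omega_H$ with covariance $\Sigma$, and put

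$$\mathcal V=\mathbb R^J+\Sigma\,\mathbb R^P\subseteq\mathbb R^U .$$

If $g+\Sigma h=0$ with $g\in\mathbb R^J$ and $h\in\mathbb R^P$, then $\Sigma_{PP}h=0$, so $g=h=0$. Hence the sum is direct and has codimension $|Q|$.

For $\gamma\in\mathbb R^J$, $w\in\mathbb R^P$, $\lambda>0$ and small $\epsilon$, take

$$A_\epsilon=\begin{pmatrix}A&\epsilon\gamma\\ \epsilon w^\top&-\lambda\end{pmatrix},\qquad D_\epsilon=\begin{pmatrix}D&0\\0&2\lambda\end{pmatrix}.$$

Changing the sign of $\epsilon$ amounts to changing the sign of coordinate $a$. Expanding (1) therefore gives

$$\Sigma_\epsilon=\begin{pmatrix}\Sigma+O(\epsilon^2)&\epsilon\sigma+O(\epsilon^3)\\ \epsilon\sigma^\top+O(\epsilon^3)&1+O(\epsilon^2)\end{pmatrix},\qquad \sigma=(\lambda I-A)^{-1}(\gamma+\Sigma w).$$

We call the vectors $\sigma$ that arise in this way *admissible*. They are the solutions of $(\lambda I-A)\sigma\in\mathcal V$ with $\lambda>0$.

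We write an unknown matrix $\tilde B$ supported on the graph in two ways, always with $g\in\mathbb R^J$ and $h\in\mathbb R^P$. First let $\tilde B=\begin{pmatrix}B&\epsilon g\\ \epsilon h^\top&-\mu\end{pmatrix}$. Divide the $(U,a)$ block of $\tilde B\Sigma_\epsilon+\Sigma_\epsilon\tilde B^\top$ by $\epsilon$. As $\epsilon\to0$, the off-diagonal equations tend to

$$B\in L_H(\Sigma),\qquad(\mu I-B)\sigma=g+\Sigma h. \tag{3}$$

Second, let $\tilde B=\begin{pmatrix}B&g/\epsilon\\ h^\top/\epsilon&-\mu/\epsilon^2\end{pmatrix}$. Multiply the blocks $(U,U)$, $(U,a)$ and $(a,a)$ by $1$, $\epsilon$ and $\epsilon^2$. They tend to

$$B\Sigma+\Sigma B^\top+g\sigma^\top+\sigma g^\top,\qquad g+\Sigma h-\mu\sigma,\qquad-2\mu. \tag{4}$$

Rank cannot increase in a limit. So the value of $k$ for the graph on $U\cup\{a\}$ is at most the dimension of the solution space of (3). It is also at most the dimension of the kernel of the off-diagonal part of (4).

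### A.2 Theorem 4.3

Extend $G[\operatorname{An}(j)]$ to a simple graph $K$ in which all pairs are adjacent. Let $\{i,j\}\subseteq U\subseteq\operatorname{An}(j)$, and let $\Sigma$ be a positive definite matrix indexed by $U$. By (F3) and a dimension count, the equation $B\Sigma+\Sigma B^\top=-\mathbf e_v\mathbf e_v^\top$ has a unique solution supported on $K[U]$. Let $\kappa_v(\Sigma)$ be its entry at $e$. This is continuous in $\Sigma$.

We enlarge $U$ one node at a time, maintaining some $\Sigma\in\mathcal M_{G[U]}$ with $\kappa_v(\Sigma)>0$ for all $v\in U$. For $U=\{i,j\}$, take unit variances and correlation $\rho\in(0,1)$. Then $\kappa_i=\kappa_j=\rho/(2-2\rho^2)>0$.

If $U\ne\operatorname{An}(j)$, some $a\in\operatorname{An}(j)\setminus U$ has a child $b\in U$ in $G$. Apply Appendix A.1 to $K[U\cup\{a\}]$ with $w=0$ and $\gamma=\lambda\mathbf e_b$. Then $\Sigma_\epsilon\in\mathcal M_{G[U\cup\{a\}]}$, and $\kappa_v(\Sigma_\epsilon)\to\kappa_v(\Sigma)>0$ for $v\in U$.

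The system that defines $\kappa_a(\Sigma_\epsilon)$ tends to (4) with right-hand sides $0,0,-1$. This limit system is non-singular: it determines $\mu=1/2$, then $(g,h)$, and then $B$. For $\sigma=\mathbf e_b$ it gives $g=\mathbf e_b/2$, $h=0$ and $B_e=\kappa_b(\Sigma)>0$. Our vector $\sigma=\lambda(\lambda I-A)^{-1}\mathbf e_b$ tends to $\mathbf e_b$ as $\lambda\to\infty$. Choosing first $\lambda$ large and then $\epsilon$ small therefore makes $\kappa_a(\Sigma_\epsilon)>0$ as well.

Once $U=\operatorname{An}(j)$, give zero weight to the remaining edges between distinct nodes, and negative weight to the remaining self-loops. By continuity, all $\kappa_v(\Sigma_{UU})$ are positive on a non-empty open subset of $\Omega_G$. For such a $\Sigma$, (F2) shows that every $(A',D')\in\Omega_G$ with covariance $\Sigma$ satisfies

$$A'_e=\sum_{v\in U}\kappa_v(\Sigma_{UU})D'_{vv}>0 .$$

These parameters are unambiguous, and generic ones among them give matrices in $\mathcal M^+_{G,e}\setminus\mathcal M^-_{G,e}$. ∎

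### A.3 Theorem 4.4

The statement $\mathcal M^+_{G,e}\cap\mathcal M^-_{G,e}\ne\emptyset$ is an existential sentence of polynomial size. Its variables are two parameter pairs and a Cholesky factor of $\Sigma$. So identifiability lies in $\forall\mathbb R$. We now prove hardness.

#### A.3.1 From Polynomials to Orthogonality

Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete (see Schaefer and Štefankovič, 2017). Replace each variable by a difference of two new ones, move the terms with negative coefficients to the other side, and add $1$ to both sides. The new equation is solvable exactly when the old one is, and in that case it has a positive solution.

Evaluate both sides by a circuit of polynomial size that uses $1$, addition and multiplication. Introduce a variable for each gate, and rewrite the constraints as follows:

- $x=1$ becomes $xx=x$;
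- equality of the two outputs becomes $x\cdot1=y$;
- $x+y=z$ becomes $uz=x$, $vz=y$, $u+v=1$, with new variables $u,v$.

It is therefore $\exists\mathbb R$-hard to decide whether a system $\Phi$ of constraints $xy=z$ and $x+y=1$ has a solution in non-zero reals.

From $\Phi$ we build an index set $T_0$, a prescribed support in $\{1,2,3\}$ for each $t\in T_0$, and a list of *tied* pairs. A *realisation* consists of vectors $w_t\in\mathbb R^3$ with exactly the prescribed supports and a vector $\mu\in\mathbb R^3$ with $\mu_1\ne0$, such that

$$\sum_{l=1}^3\mu_lw_{tl}w_{t'l}=0\qquad\text{for all tied pairs }\{t,t'\}. \tag{5}$$

To *copy the ratio $l:l'$* between two vectors whose supports contain $l$ and $l'$, we tie both to a new vector with support $\{l,l'\}$. This forces $\mu_l$ and $\mu_{l'}$ to be both zero or both non-zero. If they are non-zero, the new vector exists exactly when the two ratios agree.

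We introduce the following vectors, named after their intended values up to scale. Each has the support that its name indicates.

- A reference vector $w_o=(1,1,1)$, with index $o$.
- For each variable $x$, a vector $(x,1,1)$, with ratio $2:3$ copied from $w_o$.
- For each variable $x$, a vector $(x,x,1)$, with ratio $1:2$ copied from $w_o$ and ratio $1:3$ from $(x,1,1)$.
- For each constraint $xy=z$, a vector of full support. Its ratios $1:2$, $2:3$ and $1:3$ are copied from $(x,1,1)$, $(y,y,1)$ and $(z,1,1)$.
- Vectors $(1,0,1)$ and $(0,1,1)$, with ratios copied from $w_o$, and a vector $\ell$ of full support tied to both.
- For each constraint $x+y=1$, a vector $(x,y,1)$ tied to $\ell$. Its ratios $1:3$ and $2:3$ are copied from $(x,1,1)$ and $(y,y,1)$.

A non-zero solution of $\Phi$ gives a realisation with $\mu=(1,1,1)$ and $\ell=(1,1,-1)$.

Conversely, in any realisation the copies force all $\mu_l\ne0$. Replacing $w_{tl}$ by $w_{tl}/w_{ol}$ and $\mu_l$ by $\mu_lw_{ol}^2$ makes $w_o=(1,1,1)$. The copies then give every named vector its stated form, with non-zero values of the variables, and they enforce the products. Finally $(\mu_l\ell_l)_l$ is proportional to $(1,1,-1)$, which enforces the sums. So a realisation exists exactly when $\Phi$ has a non-zero solution.

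#### A.3.2 Two-Layer Graphs

Let $V=S\sqcup T$ with $i,j\in T$. Suppose that every edge other than $e$ and the self-loops runs from $S$ to $T$, and that $\emptyset\ne\operatorname{pa}(i)\subseteq\operatorname{pa}(j)$. Then $G$ and $G-e$ have the same faithful matrices.

Let $\Sigma\in\mathcal M_{G-e}$. Rescale the variables in $S$ so that $\Sigma_{SS}=I$, and put $W=\Sigma_{TS}$ and $R=\Sigma_{TT}-WW^\top$. The matrix $R$ is positive definite, and $W_{ts}=0$ unless $s\to t$.

**Lemma A.1.** *There is a matrix $B\in L_G(\Sigma)$ with diagonal entries $-\mu_v$ and with $B_e=\beta$ if and only if, for all distinct $t,t'\in T$,*

$$2\sum_{s\in S}\mu_sW_{ts}W_{t's}=(\mu_t+\mu_{t'})R_{tt'}-\beta\,(\mathbf 1_{t=j}R_{it'}+\mathbf 1_{t'=j}R_{it}). \tag{6}$$

*Proof.* The $(S,S)$ block imposes nothing. The $(T,S)$ block says $B_{TS}=W\operatorname{diag}(\mu_S)-B_{TT}W$. This matrix has an allowed support because $\operatorname{pa}(i)\subseteq\operatorname{pa}(j)$. After substitution, the $(T,T)$ block becomes $2W\operatorname{diag}(\mu_S)W^\top+B_{TT}R+RB_{TT}^\top$. ∎

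The same computation describes the model of $G-e$. Write the diagonal entries of the drift as $-\lambda_v<0$. Then $D_{ss}=2\lambda_s$, $A_{ts}=(\lambda_s+\lambda_t)W_{ts}$, and

$$R_{tt'}=\frac{2\sum_s\lambda_sW_{ts}W_{t's}+D_{tt'}}{\lambda_t+\lambda_{t'}}. \tag{7}$$

The supported entries of $W$, the positive $\lambda_v$ and the positive $D_{tt}$ can be chosen freely.

#### A.3.3 The Reduction

Put $T=T_0\cup\{a_1,a_2,a_3,a_4,i,j\}$, and begin with five sources.

- Source $l\in\{1,2,3\}$ points to those $t\in T_0$ whose prescribed support contains $l$. Source $1$ also points to $j$.
- Source $p$ points to all of $T_0$ and to $a_1,a_2,a_3,a_4$.
- Source $q$ points to $a_3,a_4,i,j$.

The *active* pairs are the tied pairs, the pairs $\{a_1,t\}$ with $t\in T_0\cup\{a_2,a_3,a_4\}$, the pairs $\{a_2,a_3\}$, $\{a_3,a_4\}$ and $\{j,o\}$, and all pairs containing $i$. For every other pair in $T$, add a *padding* source whose children are exactly that pair. Finally add $e$. The resulting DAG $G$ has polynomial size and no directed path of three edges.

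*An ambiguous parameter gives a realisation.* As in the proof of Theorem 4.2, its covariance $\Sigma$ is faithful and comes from a drift $A^0$ on $G-e$. There is also $B\in L_G(\Sigma)$ with $\beta\neq0$. Subtracting a multiple of $A^0$, we may assume $\mu_p=0$.

Faithfulness gives $W_{ts}\ne0$ for every edge $s\to t$. By (7), distinct $t,t'$ have $R_{tt'}\ne0$ if they share exactly one parent, and $R_{tt'}=0$ if they share none. Now apply (6) to the active pairs.

1. The three pairs in $\{a_1,a_2,a_3\}$ give $\mu_t+\mu_{t'}=0$, so $\mu$ vanishes on these nodes.
2. The pairs $\{a_1,t\}$ give $\mu_t=0$ on $T_0\cup\{a_4\}$.
3. The pair $\{a_3,a_4\}$ gives $\mu_q=0$, and then $\{a_3,i\}$ gives $\mu_i=0$.
4. The pair $\{i,j\}$ gives $\mu_jR_{ij}=\beta R_{ii}$, so $\mu_j\ne0$.
5. Since $R_{io}=0$, the pair $\{j,o\}$ gives $2\mu_1W_{j1}W_{o1}=\mu_jR_{jo}\ne0$.

The tied pairs now give (5) for $w_t=(W_{t1},W_{t2},W_{t3})$, with $\mu_1\neq0$.

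*A realisation gives an ambiguous parameter.* Scale each $w_t$ to have norm less than $1$. Put $W_{tl}=w_{tl}$ for $t\in T_0$ and $l\in\{1,2,3\}$, and put $W_{ts}=1$ on all other edges from $S$ to $T$. Let $A^0$ be the drift on $G-e$ with this $W$, all $\lambda_v=1$, and $D=2I$.

By (7), $\Sigma_{tt'}=2(WW^\top)_{tt'}$ for $t\ne t'$. This entry is non-zero for $\{j,o\}$. For every other pair with a common parent, some parent contributes $1$ to $(WW^\top)_{tt'}$, while sources $1,2,3$ together contribute less than $1$ in absolute value. So $\Sigma$ is faithful.

Take $\mu_1,\mu_2,\mu_3$ from the realisation, and set $\mu=0$ at $p$, at $q$ and on $T\setminus\{j\}$. Define $\mu_j\ne0$ by the equation in step 5, and $\beta\ne0$ by the equation in step 4. Then (6) holds for all active pairs. For each remaining pair, (6) can be solved for the value of $\mu$ at its padding source, which occurs in no other equation. Lemma A.1 gives $B\in L_G(\Sigma)$ with $B_e\ne0$. For small $\eta$, the drifts $A^0\pm\eta B$ show that $\Sigma\in\mathcal M^+_{G,e}\cap\mathcal M^-_{G,e}$.

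Thus $e$ is identifiable exactly when $\Phi$ has no non-zero solution. By Theorem 4.3, an edge of a DAG is partially identifiable exactly when it is not identifiable. This proves both completeness claims.

Finally, suppose $c(G-e)=c(G)$. The proof of Theorem 4.2 then supplies $B\in L_G(\Sigma)$ with $B_e\ne0$ at generic parameters of $G-e$. By steps 1–5, a generic $W$ would satisfy the copied ratios, which is false. Hence $e$ is generically identifiable. ∎

#### A.3.4 Examples 4.4 and 4.7

In Example 4.4 we have $S=\{h\}$. Take all $W_{th}=1$, together with $\lambda_h=30$, $\lambda_j=1$, $\lambda_i=2$, $\lambda_z=3$ for every proxy $z$, and $D_{tt}=4$ on $T$. Then $\Sigma$ is faithful, and (7) gives

$$R_{ij}=20,\qquad R_{ii}=16,\qquad R_{jz}=15,\qquad R_{iz}=12.$$

Equation (6) holds with $\mu_j=4$, $\beta=5$ and all other $\mu_v=0$. As above, $\Sigma$ is compatible with both signs. By Theorem 4.3, $e$ is partially identifiable.

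In Example 4.7, steps 1–4 apply with $T_0=\emptyset$, so an ambiguous parameter would give $\mu_j\ne0$. But $R_{ia_1}=0$ and $R_{ja_1}\ne0$, so the pair $\{j,a_1\}$ gives $\mu_j=0$. Hence no parameter is ambiguous.

### A.4 Theorem 4.5

#### A.4.1 Controllability

**Lemma A.2.** *Let $H$ be a rooted DAG on $U$, and let $p\in U$. For generic parameters, no proper $A$-invariant subspace contains $\Sigma\mathbf e_p$. Consequently, if the node $a$ in Appendix A.1 has a parent, the admissible vectors span $\mathbb R^U$.*

*Proof.* Generically the triangular matrix $A$ has distinct eigenvalues $-\lambda_v$. It suffices to show, for each $v$, that the left eigenvector $\ell$ for $-\lambda_v$ with $\ell_v=1$ generically satisfies $\mathbf e_p^\top\Sigma\ell\ne0$. Multiplying (1) by $\ell$ gives

$$\Sigma\ell=(\lambda_vI-A)^{-1}D\ell .$$

Take all off-diagonal weights positive, and take $\lambda_v$ strictly smallest. For $u\ne v$ we have $(\lambda_u-\lambda_v)\ell_u=\sum_{x\ne u}\ell_xA_{xu}$. So $\ell\ge0$, and $\ell$ is positive at the root. The matrix $(\lambda_vI-A)^{-1}$ is non-negative, and its root column is positive. Hence $\mathbf e_p^\top\Sigma\ell>0$ at this parameter. Being rational, it is generically non-zero.

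For the last claim, suppose a linear form vanishes on $(\lambda I-A)^{-1}\Sigma\mathbf e_p$ for all $\lambda>0$. Expanding at $\lambda=\infty$ shows that it vanishes on every $A^n\Sigma\mathbf e_p$, so it is zero. ∎

#### A.4.2 The Effect of One Node

Write $\deg a$ for the number of gaps that contain $a$.

**Lemma A.3.** *Let $G$ be simple. Suppose that $a$ has a parent and that $H=G-a$ is a rooted DAG.*

*(a) We have $k(G)\le k(H)+1$. If $\deg a\ge1$, then $k(G)\le k(H)$.*

*Suppose in addition that $G$ is a rooted DAG, numbered topologically.*

*(b) If $\deg a=0$ and $c(H)>c(G[\operatorname{pa}(a)])$, then $k(G)\le k(H)$.*

*(c) Let $\deg a\ge2$ and $k(H)\ge2$. Then $k(G)\le k(H)-1$ in each of two cases: (i) $a=d$; (ii) $\{a,d\}$ is a gap and $c(H)=0$.*

*Proof.* We use Appendix A.1 at a generic parameter of $H$.

**(a)** Solutions of (3) correspond to pairs $(B,\mu)\in L_H(\Sigma)\times\mathbb R$ with $(\mu I-B)\sigma\in\mathcal V$. This gives the first bound. If $Q\ne\emptyset$, Lemma A.2 provides an admissible $\sigma\notin\mathcal V$. Then $B$ determines $\mu$, which gives the second.

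**(b)** Here $\mathcal V=\mathbb R^U$, so every $\sigma=g_0+\Sigma h_0$ with $g_0\in\mathbb R^J$ and $h_0\in\mathbb R^P$ is admissible. Suppose $k(G)>k(H)$. For every such $\sigma$, the off-diagonal part of (4) then has a kernel element with $\mu=1$. Necessarily $g=g_0$. So the image of $\Psi_{H,\Sigma}$ contains the off-diagonal part of

$$2g_0g_0^\top+g_0(\Sigma h_0)^\top+(\Sigma h_0)g_0^\top\qquad\text{for all }g_0,h_0.$$

Taking $h_0=0$, polarising and subtracting, we find that it contains the off-diagonal part of $gx^\top+xg^\top$ for all $g\in\mathbb R^J$ and $x\in\mathbb R^U$. It thus contains the coordinate vector of every pair that meets $J$. The corank of $\Psi_{H,\Sigma}$ therefore equals that of its rows indexed by pairs inside $P$. Since $P=[a-1]$ is ancestral, (F2) gives $c(H)=c(G[P])$, contrary to the hypothesis.

**(c)** Suppose $k(G)\ge k(H)$. For every admissible $\sigma\notin\mathcal V$, the injection $(B,\mu)\mapsto B$ from part (a) is then onto $L_H(\Sigma)$. Fix $B\in L_H(\Sigma)$ that is not a multiple of $A$. We have

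$$B\sigma\equiv\mu(\sigma)\,\sigma\pmod{\mathcal V}\qquad\text{for all admissible }\sigma\notin\mathcal V. \tag{8}$$

*Step 1: a linear consequence of (8).* By Lemma A.2, no proper $A$-invariant subspace contains $\mathcal V$. The normal form of Brunovský (1970) then gives linear coordinates $x_{l,t}$, with $1\le l\le\dim\mathcal V$ and $0\le t\le n_l$, such that

$$\mathcal V=\{x: x_{l,t}=0\text{ whenever }t<n_l\},\qquad (Ax)_{l,t}=x_{l,t+1}\quad(t<n_l).$$

Order them so that $n_1\ge n_2\ge\cdots$. We have $\sum_ln_l=|Q|\ge2$. The admissible vectors are $\sigma_{l,t}=y_l\lambda^t$, with $y$ arbitrary and $\lambda>0$.

Each coordinate of $B\sigma$ is linear in $y$, and its coefficient of $y_l$ is a polynomial in $\lambda$ of degree at most $n_l$. Write $(B\sigma)_{1,0}=\sum_ly_l\pi_l(\lambda)$. For $y_1\ne0$, (8) gives

$$\mu=\sum_ly_l\pi_l(\lambda)/y_1,\qquad (B\sigma)_{l,t}=\mu y_l\lambda^t\quad(t<n_l).$$

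If $n_2\ge1$, then $\mu y_2$ is a polynomial, so $\pi_l=0$ for $l\ne1$. Otherwise $n_1\ge2$ and all other $n_l$ vanish. In that case the coefficient $\lambda\pi_l$ of $y_l$ in $(B\sigma)_{1,1}$ is constant for $l\ne1$, so again $\pi_l=0$. The coordinate $(1,n_1-1)$ now shows that $\pi_1$ has degree at most one.

Thus $\mu=\alpha+\alpha'\lambda$ for constants $\alpha,\alpha'$. Put $Z=B-\alpha'A$. We have $A\sigma\equiv\lambda\sigma$ modulo $\mathcal V$, and the admissible vectors with $y_1\ne0$ span $\mathbb R^U$. Hence

$$0\ne Z\in L_H(\Sigma),\qquad \xi^\top Z=\alpha\,\xi^\top\quad\text{for all }\xi\perp\mathcal V. \tag{9}$$

We show that (9) cannot hold generically.

*Step 2: case (i).* Here $J=\emptyset$. Let $\Theta=\Sigma^{-1}$, and let $\Theta^{(v)}$ be the inverse of $\Sigma_{[v][v]}$, padded with zeros. Let $\Delta$ be the diagonal matrix $Z\Sigma+\Sigma Z^\top$. For $u\in Q$, the vector $\Theta\mathbf e_u$ is orthogonal to $\mathcal V$. So (9) gives

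$$Z\mathbf e_u+\alpha\mathbf e_u=\Delta\Theta\mathbf e_u. \tag{10}$$

Let $v$ be the first non-zero row of $Z$. This row is supported on $[v]$. It satisfies $(Z\Sigma)_{vx}=0$ for $x<v$ and $(Z\Sigma)_{vv}=\Delta_{vv}/2$. Hence it equals $\Delta_{vv}/2$ times row $v$ of $\Theta^{(v)}$, and $\Delta_{vv}\ne0$. Choose $u\in Q\setminus\{v\}$. Entry $v$ of (10) yields

$$2\Theta_{vu}-\Theta^{(v)}_{vu}=0.$$

For distinct $u,v$, this rational function is not identically zero. To see this, let $t=\max(u,v)$ and $t'=\min(u,v)$, and set the off-diagonal weights into nodes after $t$ to zero. The function becomes $\Theta^{(t)}_{t't}$ or twice that entry. Attach $t$ to $[t-1]$ as in Appendix A.1, starting from a generic covariance $\Sigma'$ on $[t-1]$. Then

$$\Theta^{(t)}_{t't}=-\epsilon\,(\Sigma'^{-1}\sigma)_{t'}+O(\epsilon^3).$$

By Lemma A.2, the leading coefficient is non-zero for some admissible $\sigma$. So none of these finitely many functions vanishes at a generic parameter, a contradiction.

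*Step 3: case (ii).* The space $\mathcal V^\perp$ is spanned by the vectors $\xi_u=\mathbf e_u-\Sigma_{PP}^{-1}\Sigma_{Pu}$ for $u\in Q$, where the second term is padded with zeros. So (9) says that a homogeneous linear system in $(Z,\alpha)$, with coefficients rational in $\Sigma$, has a non-zero solution. Note that $Z=0$ forces $\alpha=0$.

Since $c(H)=0$, the model $\mathcal M_H$ has non-empty interior. The maximal minors of the system therefore vanish identically, and (9) is solvable for every positive definite $\Sigma$.

Take $\Sigma$ with unit diagonal and all off-diagonal entries equal to a small $\eta>0$. Normalise $\|Z\|=1$ and write $z_x=Z_{xx}$. For $x\ne y$, at least one of $Z_{xy}$ and $Z_{yx}$ is zero. The equations of $L_H(\Sigma)$ therefore give first $Z_{xy}=O(\eta)$, and then

$$Z_{xy}+Z_{yx}=-\eta(z_x+z_y)+O(\eta^2). \tag{11}$$

We also have $\xi_u=\mathbf e_u-\eta\sum_{p\in P}\mathbf e_p+O(\eta^2)$. For $u\in Q$ and $x\ne u$, (9) gives

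$$\alpha=z_u+O(\eta^2),\qquad Z_{ux}=\eta\,\mathbf 1_{x\in P}\,(z_x-\alpha)+O(\eta^2). \tag{12}$$

Applying (11) and (12) to two distinct nodes of $Q$ shows that $\alpha=O(\eta)$. Since $d\in Q$, also $z_d=O(\eta)$. Node $d$ has no children, so $Z_{xd}=0$ for $x\ne d$. Comparing the two expressions for $Z_{dx}$ gives $(1+\mathbf 1_{x\in P})z_x=O(\eta)$. Hence $Z=O(\eta)$, which contradicts $\|Z\|=1$. ∎

#### A.4.3 Finding a Node to Delete

Call a node of a rooted DAG *removable* if it is not the root and is not the only parent of any node. Deleting a removable node leaves a rooted DAG. Put

$$\delta_G(t):=f(t)-f(d)=\#\{\text{nodes after }t\}-\#\{\text{gaps containing a node after }t\}.$$

**Lemma A.4.** *Let $\tau$ be a node of a rooted DAG. Let $T$ be the set of nodes after $\tau$, and let $T_{\rm rem}$ be the set of its removable members. Then*

$$\sum_{v\in T_{\rm rem}}(2-\deg v)\ge2\delta_G(\tau)-1.$$

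*Equality requires $\tau=1$ and $\sum_{v\in T\setminus T_{\rm rem}}\deg v\le1$.*

*Proof.* Let $b=|T\setminus T_{\rm rem}|$, and let $r$ count the gaps between $[\tau]$ and $T$. Counting the ends of gaps gives $\sum_{v\in T}(2-\deg v)=2\delta_G(\tau)+r$.

Each $v\in T\setminus T_{\rm rem}$ is the only parent of some $y_v\in T$, and these nodes $y_v$ are distinct. The node $y_v$ forms a gap with every earlier node except $v$. Hence $r\ge\tau b$. Moreover, $\{v,y_{v'}\}$ is a gap whenever $y_v<y_{v'}$, so $\sum_{v\in T\setminus T_{\rm rem}}\deg v\ge\binom b2$.

The sum in the lemma is therefore at least $2\delta_G(\tau)+(\tau-2)b+\binom b2$. The last two terms add up to at least $-1$, with equality only for $\tau=1$ and $b\in\{1,2\}$. ∎

#### A.4.4 The Induction

By (2), $c(G)=k(G)-1+f(d)$. Theorem 4.5 is thus equivalent to

$$k(G)=1+\max_t\delta_G(t). \tag{13}$$

For $U=[t]$, (F2) and (2) give $c(G)\ge c(G[U])\ge f(t)$. This is the lower bound. We prove the upper bound by induction on $d$. The case $d=1$ is immediate.

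**A removable node without gaps.** Suppose $a$ is removable with $\deg a=0$, and put $H=G-a$. The initial segments of $H$ have excess $f(t)$ or $f(t)+1$, so $c(H)\le\max f+1$ by induction. Also $\operatorname{pa}(a)=[a-1]$, so $c(G[\operatorname{pa}(a)])\le\max f$. By (2),

$$c(G)-c(H)=k(G)-k(H)-1.$$

If $c(H)>c(G[\operatorname{pa}(a)])$, Lemma A.3(b) gives $c(G)\le c(H)-1\le\max f$. Otherwise Lemma A.3(a) gives $c(G)\le c(H)\le\max f$. From now on, we assume that every removable node lies in a gap.

**The last node.** Put $m=\deg d$ and $k_0=k(G-d)$. Let $\tau$ be the last maximiser of $\delta_G$ on $[d-1]$, and let $T$ be the set of nodes after $\tau$. For $t<d$ we have $\delta_G(t)=\delta_{G-d}(t)+1-m$. So induction gives $\delta_G(\tau)=k_0-m$, and we must show that

$$k(G)\le\max(1,\,k_0-m+1). \tag{14}$$

If $m\le2$ or $k_0\le2$, this follows from Lemma A.3(a) and (c)(i) with $a=d$. Assume therefore that $m\ge3$ and $k_0\ge3$.

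**Other nodes of $T$.** Let $a\in T\setminus\{d\}$ be removable. For $t<a$ we have $\delta_{G-a}(t)=\delta_G(t)-1+\deg a$. For $a<t<d$, the choice of $\tau$ gives

$$\delta_{G-a}(t)\le\delta_G(t)+\deg a\le\delta_G(\tau)-1+\deg a.$$

By induction,

$$k(G-a)=\max(1,\,k_0-m+\deg a). \tag{15}$$

If $\deg a=1$, Lemma A.3(a) now proves (14). So we may assume that all removable nodes of $T$ have degree at least two. The node $d$ is removable and $m\ge3$, so the sum in Lemma A.4 is at most $-1$. The lemma then gives $k_0-m=\delta_G(\tau)\le0$. Two cases remain.

*Case $k_0<m$.* Apply Lemma A.4 to $G-d$, where $\delta_{G-d}(\tau)=k_0-1\ge2$. The sum there is at least $3$. So at least two nodes of $T\setminus\{d\}$ are removable in $G-d$ and have degree at most one in that graph. One of them, say $a$, is not the only parent of $d$. It is removable in $G$ and has $\deg a\le2$. By (15), $k(G-a)=1$, and Lemma A.3(a) gives $k(G)=1$.

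*Case $k_0=m$.* Equality holds in Lemma A.4 for $G$. Hence $\tau=1$ and $m=3$, all removable nodes other than $d$ have degree two, and the non-removable nodes of $T$ have total degree at most one. Among the three non-neighbours of $d$, at most one is the root and at most one is a non-removable node of $T$. So some non-neighbour $a$ of $d$ is removable with $\deg a=2$.

By (15), $k(G-a)=2$. Also $\delta_{G-a}(1)=1$, so (2) gives

$$c(G-a)=k(G-a)-1-\delta_{G-a}(1)=0.$$

Lemma A.3(c)(ii) yields $k(G)=1$.

This proves (14) in all cases, and hence (13). ∎
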